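# Reconstructing an Outbreak by Summing over Cascades: A Constant-Factor Approximation for Observed Infections in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of observed infections can have exponentially many explanations, and the likeliest one may carry a negligible share of the probability. We study the sum over all explanations, for a single-source independent cascade on an undirected network in which only infected nodes are observed. The likelihood $R$ of $k$ observed infections is then the probability that they are connected in bond percolation. We prove that $g\le R\le g^{1/117}$, where $g$ is a greedily chosen product of $k-1$ two-terminal connection probabilities. This holds for all networks, all transmission probabilities and all $k$.

The inequality gives a randomized polynomial-time algorithm that approximates $\log(1/R)$ within a factor of 117, up to an additive error $\varepsilon$. It also gives a sampler of consistent cascades whose variational cost is within the same bound of that of the exact posterior. The factor tends to 2 as $\log(1/R)/k$ grows. Some factor above 1 is NP-hard to achieve, and every constant factor is NP-hard if uninfected nodes are also observed.

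## Introduction

Surveillance reveals only part of an outbreak, and the remaining infections have to be inferred from a contact network. A common approach is to join the known cases by a cheap Steiner tree (Rozenshtein et al. 2016; Jang et al. 2021). Mishra et al. (2023) base this approach on the likelihood of the independent cascade (IC) model. Their CASCADEMLE problem asks for the most probable cascade containing the set $S$ of observed infections. When transmission probabilities are at most $1/2$, they approximate a close surrogate of its cost within a factor $4\ln|S|$.

They also show that the most probable cascade can miss the true one. It gives no measure of uncertainty, and its probability is not the likelihood of the data. Statistical inference needs the total probability $R$ of all cascades containing $S$, and the posterior distribution on these cascades. The quantity $R$ is known as the $k$-terminal reliability, where $k=|S|$. Approximating $\log(1/R)$ contains the Steiner tree problem as a limiting case, and it also requires counting exponentially many overlapping explanations. Can the sum over all cascades be approximated within a constant factor, as a Steiner tree can?

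**Our Contributions.** We show that it can, for the IC model on undirected networks when the observations consist of infected nodes.

- We prove a converse to Harris's inequality for Steiner connectivity (Theorem 2). Order $S$ by repeatedly taking the node most likely to be connected to those already taken. The product $g$ of these probabilities satisfies $g\le R\le g^{1/117}$. This extends the classical spanning tree bound for Steiner trees from a single explanation to the sum over all of them.
- We give a randomized polynomial-time 117-approximation of $\log(1/R)$, with an arbitrarily small additive error. We obtain the same guarantee for the version of CASCADEMLE in which the answer is a distribution on cascades (Theorem 3). Both use the exact IC likelihood and allow any transmission probabilities in $(0,1)$. The factor approaches 2 when $\log(1/R)$ is large compared with $k$.
- We show that approximation within some constant above 1 is NP-hard (Theorem 1). With observed uninfected nodes, approximation within $(1-\delta)\ln k$ is NP-hard (Theorem 4).

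## Related Work

Mishra, Adiga, and Vullikanti (2026) extend CASCADEMLE to pooled tests. Xiao, Aslay, and Gionis (2018) propose averaging over many Steiner trees, with weights that omit failed transmissions. Altarelli et al. (2014) approximate epidemic posteriors by belief propagation, which has no guarantee on general networks.

Reliability has a fully polynomial randomized approximation scheme (FPRAS) when all nodes are terminals (Guo and Jerrum 2019) and when $k=2$ (Feng, Fu, and Guo 2026). We use the latter as a subroutine. Combined with Harris's (1960) inequality, it immediately approximates $\log(1/R)$ within a factor $k-1$. We know of no earlier factor independent of $k$.

The closest percolation inequality is due to Gladkov (2024). It bounds the probability that three nodes are connected by $\sqrt{8\tau_{12}\tau_{13}\tau_{23}}$, where the $\tau_{ij}$ are pairwise connection probabilities. Hutchcroft (2025) extends it to more nodes and obtains estimates for each fixed $k$. Observation 2 below shows that a spanning tree of pairwise probabilities cannot give a constant factor uniformly in $k$. Lemma 3 gives a linear form of Theorem 1.3 of Gladkov (2024). Lemma 4 is related in spirit to Karger's (2020) comparison of the failure probability of a highly reliable network with its expected number of failed cuts. Its proof uses the recent resolution of the conjecture of Kozma and Nitzan (2024) by Leder (2026) and OpenAI (2026).

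Several other ideas are borrowed. The greedy order is modeled on the spanning tree heuristic of Kou, Markowsky, and Berman (1981). The process in Lemma 1 combines the growth of regions around terminals (Goemans and Williamson 1995) with a martingale of product measures, as in localization schemes (Chen and Eldan 2022). The sampler follows the importance sampling template of L'Ecuyer et al. (2011).

## Preliminaries

**Spread model.** Let $G=(V,E)$ be a finite undirected graph with $m$ edges. In the IC model, each newly infected node makes one attempt to infect each susceptible neighbor. An attempt across $e$ succeeds independently with probability $p_e$.

Each edge is tried at most once, so the outcomes can be drawn in advance. Let $\omega$ be a random set of *open* edges, containing each $e$ independently with probability $p_e$. Its connected components are *clusters*, and the infected set is the cluster of the source $r$. We write $v\leftrightarrow X$ if the cluster of $v$ meets $X$. Logarithms are natural.

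**Probability of a cascade.** The cascade $T(\omega)$ consists of the infected nodes and the open edges joining consecutive breadth-first levels from $r$. A possible cascade $T$ has probability
$$\overline P(T)=\prod_{e\in E(T)}p_e\prod_{e\in F(T)}(1-p_e).$$
Here $F(T)$ consists of the edges outside $T$ that leave $V(T)$ or join two different levels of $T$. This is the exact likelihood of Mishra et al. (2023), whose cost is $\overline{\mathrm{Cost}}(T)=-\log\overline P(T)$.

**Likelihood of the observations.** We are given a set $S$ of $k\ge2$ infected nodes, called *terminals*. A cascade is *consistent* if it contains $S$. We take $r\in S$. A known source can be added to $S$, and if the source is unknown, every terminal maximizes the likelihood of the observations. Put
$$R=\sum_{T\text{ consistent}}\overline P(T)=\Pr[S\text{ lies in one cluster}],\qquad L=\log(1/R).$$
We assume $R>0$. The posterior is $P_S(T)=\overline P(T)/R$ for consistent $T$.

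**The CASCADESUM problem.** The goal is to find a distribution $Q$ on consistent cascades that minimizes
$$\mathrm{Cost}(Q)=\sum_TQ(T)\log\frac{Q(T)}{\overline P(T)}=L+\mathrm{KL}(Q\,\|\,P_S).$$
This is the usual objective of variational inference: the expected value of $\overline{\mathrm{Cost}}$ minus the entropy of $Q$. Its minimum is $L$, attained by the posterior. Restricting $Q$ to point masses gives CASCADEMLE.

**Theorem 1.** *There is a constant $c>1$ such that approximating $L$ within a factor $c$ is NP-hard, even if all $p_e=1/2$ and an additive error of 1 is allowed.*

*Proof.* The Steiner tree problem with edge lengths 1 and 2 is NP-hard to approximate within some constant above 1 (Bern and Plassmann 1989; Arora et al. 1998). Take an instance with $m_0$ edges and optimum $\mathrm{OPT}$. Replace each edge of length $\ell$ by a path of $M\ell$ edges, where $M=m_0^2$. An optimal tree gives $R\ge2^{-M\cdot\mathrm{OPT}}$, and a union bound over trees gives $R\le2^{m_0-M\cdot\mathrm{OPT}}$. Hence $L/(M\log2)$ is within $1/m_0$ of $\mathrm{OPT}$. □

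**Tools.** An edge is *sure* if $p_e=1$ and *fractional* if $0<p_e<1$. For any function $f$ of $\omega$, the expectation $\mathbb Ef$ is affine in each $p_e$, and
$$(1-p_e)\frac{\partial\,\mathbb Ef}{\partial p_e}=\mathbb E[f(\omega\cup\{e\})-f(\omega)].\tag{1}$$

Harris's inequality states that increasing events are positively correlated. The BHK inequality (van den Berg, Häggström, and Kahn 2006) states that increasing functions of the cluster of a node $t$ are positively correlated conditionally on $t\not\leftrightarrow X$, for any node set $X$.

## Difference between CASCADESUM and Steiner Tree Solutions

We first show that two natural approaches fail to give a constant factor.

**Observation 1.** *There are instances in which $L\le2$, while every consistent cascade has arbitrarily large cost.*

*Proof.* Take nodes $u_0,\dots,u_n$ with $n\ge2$, and let $S=\{u_0,u_n\}$. Join consecutive nodes by $\lceil4\log n\rceil$ disjoint two-edge paths, with all $p_e=1/2$. Each stage fails with probability at most $1/n$, so $R\ge1/4$. Every consistent cascade has at least $2n$ edges and costs at least $2n\log2$. □

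One could instead sum over paths for each pair of terminals, and then take a minimum spanning tree for the distances $-\log\Pr[s\leftrightarrow t]$.

**Observation 2.** *This spanning tree can have length $\Omega(L\log k)$.*

*Proof.* Take the complete graph on $S$, with $p=1/(2k)$. Summing over paths gives $\Pr[s\leftrightarrow t]\le1/k$, so the tree has length at least $(k-1)\log k$. Cayley's formula gives $R\ge k^{k-2}p^{k-1}(1-p)^{k^2/2}$, so $L=O(k)$. □

## Our Approach

We connect each terminal to the whole set of earlier terminals. For an ordering $s_1,\dots,s_k$ of $S$, write $S_{<i}=\{s_1,\dots,s_{i-1}\}$ and define
$$a_i=\Pr[s_i\leftrightarrow S_{<i}],\qquad \bar a_i=\max_{n\ge i}\Pr[s_n\leftrightarrow S_{<i}],\qquad g=\prod_{i=2}^ka_i.$$
The ordering is *greedy* if $a_i=\bar a_i$ for all $i\ge2$. The terminals lie in one cluster exactly when all the events $s_i\leftrightarrow S_{<i}$ occur. Harris's inequality therefore gives $g\le R$ for every ordering. Our main result is a converse.

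**Theorem 2.** *For every finite undirected graph, all $p\in[0,1]^E$ with $R>0$, and every ordering of $S$,*
$$\sum_{i=2}^k\log\frac1{\bar a_i}\le117L.$$
*For every $\delta>0$, the sum is also at most $(2+\delta)L+c_\delta k$, where $c_\delta$ depends only on $\delta$. In particular, every greedy ordering satisfies $g\le R\le g^{1/117}$.*

The coefficient 2 cannot be lowered. For a star with leaf set $S$ and edge probability $p\to0$, we have $R=p^k$ and $g=\Theta_k(p^{2k-2})$.

We first derive the algorithms from Theorem 2. After merging $X$ into one node, $\Pr[v\leftrightarrow X]$ is a two-terminal reliability. We estimate it by the median of independent runs of the FPRAS of Feng, Fu, and Guo (2026, Theorem 2). This gives an estimate within a factor $e^{\pm\xi}$, except with probability $\zeta$, in time polynomial in the input size, $1/\xi$ and $\log(1/\zeta)$. Using a graph search, we ensure that an estimate is positive exactly when the true value is. We write $g(q)$ for the product $g$ evaluated at edge probabilities $q$.

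**Algorithm 1: GREEDYORDER**

```
Input: G, edge probabilities p, terminals S, source r in S
Output: An ordering of S and an estimate of L
s_1 <- r
for i = 2, ..., k do
    Estimate Pr[s <-> {s_1, ..., s_(i-1)}] for each remaining terminal s
    Let s_i have the largest estimate, and call this estimate A_i
end for
return the ordering and -log(A_2 ... A_k)
```

**Algorithm 2: SAMPLECASCADE**

```
Input: G, p, S, r
Output: A cascade consistent with S
Run GREEDYORDER, and let g be the product for the returned ordering
q <- p
for each edge e do
    For b = 0, 1, compute a fresh estimate G_b of g(q) with q_e set to b
    Set q_e <- 1 with probability p_e G_1 / (p_e G_1 + (1 - p_e) G_0),
        and q_e <- 0 otherwise
end for
return the cascade from r with open edges {e : q_e = 1}
```

**Theorem 3.** *Let the $p_e\in(0,1)$ be rational, let $0<\varepsilon<1$, and let $\Lambda$ be any of the upper bounds in Theorem 2. Both algorithms can be run in expected time polynomial in the input size and $1/\varepsilon$, with the following guarantees.*

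*(a) With probability at least $1-\varepsilon$, Algorithm 1 returns a value in $[L-\varepsilon,\Lambda+\varepsilon]$.*

*(b) Algorithm 2 always returns a consistent cascade. Its output distribution satisfies $Q(T)\le e^{\Lambda+\varepsilon}\,\overline P(T)$ for every $T$. In particular, $\mathrm{Cost}(Q)\le117L+\varepsilon$.*

*Proof.* Set
$$\sigma=\prod_ep_e(1-p_e),\qquad \xi=\frac{\varepsilon}{3k(m+1)},\qquad \zeta=\frac{\xi\sigma^k}{k^2}.$$
Every positive connection probability that the algorithms estimate is at least $\sigma$, and $\log(1/\zeta)$ is polynomially bounded.

(a) Except with probability $\xi\sigma^k$, all estimates in Algorithm 1 are accurate. Then $e^{-\xi}\bar a_i\le A_i\le e^\xi a_i$. The claim follows from Theorem 2 and $g\le R$. On this event we also have $1/g(p)\le e^{\Lambda+2k\xi}$. Since $1/g(p)\le\sigma^{-k}$ always holds,
$$\mathbb E[1/g(p)]\le e^{\Lambda+2k\xi}+\xi\le e^{\Lambda+3k\xi}.\tag{2}$$

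(b) Fix the ordering. The algorithm keeps $g(q)$ positive. At the end $q\in\{0,1\}^E$, so $g(q)=1$ and the cascade is consistent.

Consider the step for an edge $e$. Let $g_0,g_1$ be the true values being estimated, and let $\pi_1=p_e$ and $\pi_0=1-p_e$. As a function of $q_e$, the product $g$ has nonnegative, nondecreasing, affine factors. It is therefore convex, and $\pi_0g_0+\pi_1g_1\ge g(q)$.

If $g_b>0$, then $\pi_bg_b\ge\sigma^k$. So the probability of choosing $b$ is at most
$$e^{2k\xi}\frac{\pi_bg_b}{g(q)}+\xi\sigma^k\le e^{3k\xi}\frac{\pi_bg_b}{g(q)}.$$
The ratios telescope over the edges. Hence any configuration $\omega$ is produced with probability at most $e^{3km\xi}\Pr[\omega]/g(p)$. Average over the ordering using (2), and sum over all $\omega$ with $T(\omega)=T$. □

**Remark.** The additive error matters only when $R$ is close to 1. Without it, the case $k=2$ would approximate $1-R$ within a constant factor, and parallel copies of the graph would turn this into an FPRAS for $1-R$. That task is #BIS-hard (Feng, Fu, and Guo 2026, Theorem 3).

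It remains to prove Theorem 2. Let $N$ be the number of clusters meeting $S$. Counting each such cluster at its first terminal gives, for every ordering,
$$h:=\mathbb E[N]-1=\sum_{i=2}^k(1-a_i).\tag{3}$$
We first bound the sum in Theorem 2 in terms of $L$ and $h$. We then show that $h\le16L$.

### Growing a Tree from the Terminals

Let $\Pi$ be a partition of $S$. Join two parts if some cluster meets both. Let $\mathrm{rk}_\Pi(\omega)$ be the number of edges in a spanning forest of the resulting graph on the parts. This is an increasing function of $\omega$.

Fix $0<\eta<1<B$, and put
$$\varphi(z)=\log z-1+1/z,\qquad \kappa=\min\{\varphi(\eta),\varphi(B)\},\qquad w=\log(B/\eta).$$
The function $\varphi$ is nonnegative and vanishes only at 1.

The next lemma says that, across every partition, the network is about as well connected as a tree of total length $O(L)$.

**Lemma 1.** *Let $p\in(0,1)^E$ and $R>0$. There are numbers $\ell_1\ge\dots\ge\ell_{k-1}\ge0$ with $\sum_i\ell_i\le2wL/\kappa$ such that every partition $\Pi$ of $S$ into $j+1$ parts satisfies*
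$$\mathbb E[\mathrm{rk}_\Pi]\ge e^{-2w}\sum_{i=1}^je^{-\ell_i}.$$

*Proof.* We change a vector $q$ of edge probabilities at random, starting from $q=p$, until the sure edges connect $S$. Write $R(q)$ for the corresponding value of $R$. A *region* is a component of the graph of sure edges that contains a terminal. Initially the regions are the single terminals.

*The process.* It runs in rounds. At the start of a round all regions are unmarked. While an unmarked region remains, the first one in some fixed order becomes *active* and takes a *turn*, after which it is marked. The process stops as soon as only one region remains.

During a turn, let $Z$ be the current value of $R(q)$ divided by its value at the start of the turn. The turn repeats the following step.

Take the first fractional edge $e$ with exactly one endpoint in the active region. One exists because $R(q)>0$ and there is another region. The values of $q_e\in[0,1]$ that give $Z\in[\eta,B]$ form a closed interval, with the current value in its interior. Move $q_e$ to one of the two ends. If $e$ becomes sure, the active region absorbs the other endpoint. If that endpoint belongs to a region, the whole region is absorbed, and we call this a *merge*.

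The turn ends as soon as one of the following happens:

1. $Z\in\{\eta,B\}$, in which case the turn is *full*;
2. the active region absorbs a marked region;
3. only one region remains.

Every step that does not end the turn removes a fractional edge, so a turn has finitely many possible outcomes.

Under the *fair law* of a turn, the two ends are chosen with the probabilities that preserve the mean of $q_e$. Then $R(q)$ is a martingale, and the final value of $Z$ has mean 1. We run each turn under the *tilted law*, which multiplies the fair probability of each outcome by its final $Z$.

*The number of rounds.* Under the tilted law, $\mathbb E[1/Z]=1$. Hence, conditionally on the past,
$$\mathbb E[\log Z]=\mathbb E[\varphi(Z)]\ge\kappa\Pr[\text{the turn is full}].$$
The sum of $\log Z$ over any initial sequence of turns is $\log(R(q)/R(p))\le L$. So the expected number of full turns is at most $L/\kappa$.

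Apart from the last turn of the process, only a full turn can increase the number of marked regions, and it does so by at most one. The number of regions at the start of any round after the first is therefore at most the number of full turns in the preceding round. In particular, the process stops almost surely.

Let $\rho_1\ge\dots\ge\rho_{k-1}$ be the rounds in which the $k-1$ merges occur. The number of merges in a given round or later is one less than the number of regions at its start. Summing over all rounds after the first gives
$$\sum_i\mathbb E[\rho_i-1]\le L/\kappa.$$
We set $\ell_i=2w\,\mathbb E[\rho_i-1]$.

*Comparison with the original percolation.* After each turn, use a fresh coin to declare it *honest* with probability $\eta/Z$. The coins do not affect the process. They have two properties.

- Given the past, the probability that a turn has a specified outcome and is honest is $\eta$ times the fair probability of that outcome. So a turn conditioned to be honest has the fair law.
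- Given the whole trajectory of $q$, the turns are honest independently, each with probability at least $\eta/B=e^{-w}$.

An edge becomes *spoiled* when it is changed in a dishonest turn. Let $q^\circ$ be $q$ with the spoiled coordinates set to zero, and let $M$ be the expectation of $\mathrm{rk}_\Pi$ under percolation with probabilities $q^\circ$.

An honest turn preserves the mean of $M$, since $M$ is affine in each coordinate of $q$. A dishonest turn can only decrease the coordinates of $q^\circ$, so it cannot increase $M$. Thus $M$, observed after each turn, is a bounded supermartingale. If $\omega^\circ$ is the final set of unspoiled sure edges, it follows that
$$\mathbb E[\mathrm{rk}_\Pi(\omega)]\ge\mathbb E[\mathrm{rk}_\Pi(\omega^\circ)].\tag{4}$$

*The tree.* We give each node in a region a permanent *owner*. Terminals own themselves. A node that first joins a region through an edge inherits the owner of the other endpoint. Following these edges backwards leads from any such node to its owner.

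Suppose a merge in round $\rho$ uses the edge $uv$, whose endpoints have owners $s$ and $t$. Associate with it the pair $\{s,t\}$ and the sure path from $s$ to $u$, across $uv$, and from $v$ to $t$. The $k-1$ pairs form a spanning tree on $S$.

An edge of this path was changed only in steps that began with $s$ or $t$ in the active region. Indeed, one of its endpoints was then in the active region, and a node is always in the same region as its owner. Each terminal takes part in such steps during at most one turn per round. Sure edges are never changed again. So at most $2\rho$ turns changed the path. Given the trajectory, the path lies in $\omega^\circ$ with probability at least $e^{-2w\rho}$.

Given the trajectory, choose $j$ of the pairs that form a spanning tree on the parts of $\Pi$. Then $\mathrm{rk}_\Pi(\omega^\circ)$ is at least the number of their paths that lie in $\omega^\circ$. By (4), the ordering of the $\rho_i$, and Jensen's inequality,
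$$\mathbb E[\mathrm{rk}_\Pi(\omega)]\ge\sum_{i=1}^j\mathbb E[e^{-2w\rho_i}]\ge e^{-2w}\sum_{i=1}^je^{-\ell_i}.\qquad\square$$

The tree just constructed is random, and it is defined using the unknown function $R(q)$. We next compare it with a fixed ordering.

**Lemma 2.** *Let $p\in[0,1]^E$, $R>0$ and $0<\beta<1$, and put $\Theta=e^{2w}/\beta$. Every ordering satisfies*
$$\sum_{i=2}^k\log\frac1{\bar a_i}\le\frac{2w}{(1-\beta)\kappa}\,L+\bigl(2+\log(1+\Theta)\bigr)h.$$

*Proof.* By continuity we may assume $p\in(0,1)^E$. Sort the numbers $\bar a_i$ as $x_1\le\dots\le x_{k-1}$. Fix $j$, and cut the ordering just before the positions of $x_1,\dots,x_j$. This gives a partition $\Pi$ into $j+1$ intervals.

Consider a terminal $s_n$ in an interval that begins at position $i\ge2$. Define
$$U_n=\{s_n\leftrightarrow S_{<i}\},\qquad D_n=\{s_n\not\leftrightarrow\{s_i,\dots,s_{n-1}\}\}.$$
A cluster meeting $d$ intervals contains exactly $d-1$ terminals for which $U_n\cap D_n$ occurs. Hence $\mathrm{rk}_\Pi\le\sum_n\mathbf 1[U_n\cap D_n]$.

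The event $U_n$ is increasing and has probability at most $\bar a_i\le x_j$. The event $D_n$ is decreasing. By Harris's inequality,
$$\Pr[U_n\cap D_n]\le x_j\Pr[D_n]=x_j\bigl(\Pr[U_n\cap D_n]+1-a_n\bigr).$$
Summing over $n$ and using (3) gives $(1-x_j)\,\mathbb E[\mathrm{rk}_\Pi]\le x_jh$.

Let $o_j=(1-x_j)/x_j$ and $j^*=\lceil(1-\beta)j\rceil$. At least $\beta j$ indices lie in $[j^*,j]$, so Lemma 1 gives $\mathbb E[\mathrm{rk}_\Pi]\ge je^{-\ell_{j^*}}/\Theta$. Writing $\log^+$ for the positive part of the logarithm, we obtain
$$\log^+(o_j/\Theta)\le\ell_{j^*}+\log^+(h/j).\tag{5}$$

Put $A=1+\log(1+\Theta)$. For every $o\ge0$,
$$\log(1+o)\le A\frac{o}{1+o}+\log^+(o/\Theta).\tag{6}$$
For $0<o\le\Theta$, this holds because $(1+1/o)\log(1+o)\le\log(1+o)+1\le A$. For $o>\Theta$, use $\log(1+o)\le\log(1+\Theta)+\log(o/\Theta)$ and the case $o=\Theta$.

Apply (6) to $o_j$ and use (5):
$$\log(1/x_j)\le A(1-x_j)+\ell_{j^*}+\log^+(h/j).$$
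We sum the three terms over $j$.

- By (3) and $\bar a_i\ge a_i$, we have $\sum_j(1-x_j)\le h$.
- Since the $\ell_i$ are nonincreasing, $\sum_j\ell_{j^*}\le\int_0^{k-1}\ell_{\lceil(1-\beta)u\rceil}\,du\le\frac1{1-\beta}\sum_i\ell_i$.
- With $d=\lfloor h\rfloor$, we have $\sum_j\log^+(h/j)=\log(h^d/d!)\le h$.

The bound on $\sum_i\ell_i$ in Lemma 1 completes the proof. □

### The Number of Clusters

Since $h\le k$, Lemma 2 already gives a constant factor when $L\ge k$. To handle all instances, we show that connectivity is exponentially unlikely in $h$. We begin with three nodes.

**Lemma 3.** *Let $r,s,t$ be distinct nodes with $\Pr[s\leftrightarrow r]\ge\Pr[t\leftrightarrow r]=\alpha$. Then*
$$\Pr[s\leftrightarrow r,\ s\not\leftrightarrow t]\ge\frac\alpha4\Pr[s\not\leftrightarrow t].$$

*Proof.* Let $y$ be the probability that the three nodes lie in different clusters. Put
$$W_s=\Pr[r\leftrightarrow s,\ s\not\leftrightarrow t],\qquad W_t=\Pr[r\leftrightarrow t,\ s\not\leftrightarrow t],\qquad W=W_s+W_t.$$
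We claim that, for any edge probabilities with $y>0$,
$$\Pr[r\not\leftrightarrow\{s,t\}]\ge e^{-2W/y}.\tag{7}$$

We use induction on the number of fractional edges. The component of $r$ in the graph of sure edges contains neither $s$ nor $t$. If no fractional edge leaves it, the left side of (7) is 1. Otherwise let $e$ be such an edge, with outer endpoint $v$. We vary $p_e$ in $[0,1)$, where $y$ stays positive, and use primes for derivatives in $p_e$.

Let $\mu_s$ and $\mu_t$ be the probabilities of $v\leftrightarrow s$ and $v\leftrightarrow t$, given that $r,s,t$ lie in different clusters. Opening $e$ merges the clusters of $r$ and $v$. By (1),
$$\begin{aligned}
(1-p_e)y'&=-(\mu_s+\mu_t)y,\\
(1-p_e)W'&=(\mu_s+\mu_t)y-\Pr[r\leftrightarrow s,\ s\not\leftrightarrow t,\ v\leftrightarrow t]\\
&\qquad-\Pr[r\leftrightarrow t,\ s\not\leftrightarrow t,\ v\leftrightarrow s].
\end{aligned}$$

Condition on $t\not\leftrightarrow\{r,s\}$. Given the cluster $C$ of $t$, the probability of $r\leftrightarrow s$ equals its probability in $G-C$, which decreases with $C$. By the BHK inequality, $v\leftrightarrow t$ is therefore no more likely given $r\leftrightarrow s$ than given $r\not\leftrightarrow s$. So the first subtracted term is at most $W_s\mu_t$. By symmetry, the second is at most $W_t\mu_s$.

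With $\lambda=-y'/y\ge0$, we conclude that $W'\ge\lambda(y-W)$. Thus $f=W/y$ satisfies
$$f'=W'/y+\lambda f\ge\lambda.$$
Since $W$ and $y$ are affine, $f''=2\lambda f'$. Therefore
$$(e^{-2f})''=4f'(f'-\lambda)e^{-2f}\ge0.$$

The right side of (7) is thus convex in $p_e$, and the left side is affine, so it suffices to check the two ends. Induction applies at $p_e=0$, and also at $p_e=1$ if $y$ is positive there. If $y$ vanishes at $p_e=1$, then $f'\ge\lambda=1/(1-p_e)$, so $e^{-2f}\to0$ as $p_e\to1$. This proves (7).

If $y>0$, then $\alpha<1$, and (7) gives
$$\frac{2W}{y}\ge\log\frac1{1-\alpha}\ge\frac{2\alpha}{2-\alpha}.$$
Hence $\alpha(W+y)\le2W$, which also holds if $y=0$. Finally, $W+y=\Pr[s\not\leftrightarrow t]$, and the hypothesis gives $W\le2W_s$. □

To pass from terminals to arbitrary nodes, we use the following consequence of the proofs of the Kozma–Nitzan conjecture. It appears in this form in Jorritsma (2026, Proposition 1, Lemma 1 and equation (23)). See also Gouéré (2026, Theorem 2) and Blanc-Renaudie (2026).

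**Gluing theorem.** *For every ordering $u_1,\dots,u_k$ of $S$ and every node $v$, there are weights $\gamma_s\ge0$ such that, for all $1\le j\le k$,*
$$\Pr[v\leftrightarrow\{u_1,\dots,u_j\}]=\sum_{s\in S}\gamma_s\Pr[s\leftrightarrow\{u_1,\dots,u_j\}].\tag{8}$$

The cited statement assumes $p\in(0,1)^E$. The case $j=k$ gives $\sum_s\gamma_s\le1$, so it extends to $[0,1]^E$ by compactness.

**Lemma 4.** *For every graph, terminal set and $p\in[0,1]^E$, we have $R\le e^{-h/16}$.*

*Proof.* Fix $r\in S$ and $0<\theta<1/16$. Let $\alpha(p)=\min_{s\in S}\Pr[s\leftrightarrow r]$, and define
$$\Psi(p)=R\,\alpha^{-1/4}e^{\theta h},$$
with $\Psi=0$ when $\alpha=0$. Since $R\le\alpha$, this function is continuous on $[0,1]^E$. It suffices to show that $\Psi\le1$ and then let $\theta\to1/16$.

Suppose the maximum exceeds 1. Choose a maximizer $p$ with as few fractional edges as possible. Then $R>0$ and $0<\alpha<1$. Let $t$ be a terminal with $\Pr[t\leftrightarrow r]=\alpha$. Since $0<\alpha<1$, some fractional edge $e$ leaves the component of $t$ in the graph of sure edges. Let $v$ be its outer endpoint.

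Apply (8) to an ordering that begins with $t,r$, and subtract the equation for $j=1$ from those for $j=2$ and $j=k$. We obtain
$$\begin{aligned}
\Pr[v\leftrightarrow r,\ v\not\leftrightarrow t]
&=\sum_s\gamma_s\Pr[s\leftrightarrow r,\ s\not\leftrightarrow t]\\
&\ge\frac\alpha4\sum_s\gamma_s\Pr[s\not\leftrightarrow t]
=\frac\alpha4\Pr[v\leftrightarrow S,\ v\not\leftrightarrow t].
\end{aligned}\tag{9}$$
The inequality is Lemma 3 for $s\notin\{r,t\}$, and is immediate for $s\in\{r,t\}$.

Now vary $p_e$, and put $\tau=\Pr[t\leftrightarrow r]$. By (1),
$$(1-p_e)\tau'=\Pr[v\leftrightarrow r,\ v\not\leftrightarrow t],\qquad -(1-p_e)h'=\Pr[v\leftrightarrow S,\ v\not\leftrightarrow t].$$
At the maximizer, (9) therefore gives
$$0\le-h'\le4\lambda,\qquad\text{where }\lambda=\tau'/\tau.$$

The function $\Psi_t=R\tau^{-1/4}e^{\theta h}$ is at most $\Psi$, with equality at $p$. So it has an interior maximum as a function of $p_e$.

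If $\lambda=0$, then $\tau$ and $h$ do not depend on $p_e$. Thus $\Psi_t$ is affine with an interior maximum, and hence constant. Setting $p_e=0$ gives a maximizer of $\Psi$ with fewer fractional edges, a contradiction.

If $\lambda>0$, the equation $(\log\Psi_t)'=0$ gives
$$0\le\frac{R'}R=\frac\lambda4-\theta h'<\frac\lambda2.$$
Since $R$, $\tau$ and $h$ are affine,
$$(\log\Psi_t)''=\frac{\lambda^2}4-\Bigl(\frac{R'}R\Bigr)^2>0.$$
This is impossible at an interior maximum. □

*Proof of Theorem 2.* Apply Lemma 2 with $\eta=\beta=1/2$ and $B=2$. Then $w=\log4$, $\kappa=\log2-1/2$ and $\Theta=32$. Lemma 4 gives $h\le16L$, so
$$\sum_{i=2}^k\log\frac1{\bar a_i}\le\left(\frac{4\log4}{\log2-1/2}+16(2+\log33)\right)L\le117L.$$

For the second bound, take $b\ge2$ and set $B=e^{b+1}$, $\eta=1/(2b+2)$ and $\beta=1/b$. Then $\kappa\ge b$, so the coefficient of $L$ in Lemma 2 is at most
$$\frac{2\,(b+1+\log(2b+2))}{b-1}.$$
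This is at most $2+\delta$ for $b$ large enough in terms of $\delta$. The coefficient of $h$ depends only on $b$, and $h\le k$. □

### Observed Uninfected Nodes

Mishra et al. (2023) also allow a set $S_0$ of nodes known to be uninfected. Let $L_0$ be the negative logarithm of the probability that the cascade contains $S$ and avoids $S_0$. No constant factor can be expected for this quantity.

**Theorem 4.** *For every fixed $0<\delta<1$, it is NP-hard to approximate $L_0$ within a factor $(1-\delta)\ln k$, even if all $p_e=1/2$ and an additive error of 1 is allowed.*

*Proof.* Take a set cover instance with $k-1$ elements and optimum $\mathrm{OPT}$. Form its incidence graph, and join a source $r$ to every set node. Let $m_0$ be the number of edges so far. Add a set $S_0$ of $M=m_0^2$ nodes, each adjacent to every set node. The terminals are $r$ and the elements.

Condition on the $m_0$ original edges. For the observations to occur, the cluster of $r$ in these edges must contain every element, so its set nodes form a cover. All edges from these set nodes to $S_0$ must be closed. Hence $e^{-L_0}\le2^{-M\cdot\mathrm{OPT}}$.

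Conversely, take an optimal cover. Open exactly the original edges incident to it, and close its edges to $S_0$. This gives $e^{-L_0}\ge2^{-m_0-M\cdot\mathrm{OPT}}$.

Thus $L_0/(M\log2)$ is within $1/m_0$ of $\mathrm{OPT}$. Set cover on $n$ elements is NP-hard to approximate within $(1-\delta')\ln n$ for every $\delta'>0$ (Dinur and Steurer 2014), and the theorem follows. □

## Conclusions

For the IC model on an undirected network, the total probability of all explanations of a set of observed infections is determined, up to a universal power, by a greedy product of two-terminal probabilities. This gives constant-factor algorithms, up to a small additive error, for the log-likelihood and for the variational form of cascade reconstruction.

These guarantees concern logarithmic cost. They do not imply that the sampler is close to the posterior in total variation, and they do not improve the approximation ratio for CASCADEMLE itself. The constant 117 has not been optimized. We leave open whether $R^2\le g$ holds for every greedy ordering, and whether the logarithmic lower bound of Theorem 4 can be matched.
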